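\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\def\Pb{\mathbf{P}}
\def\Qb{\mathbf{Q}}
\def\Rb{\mathbf{R}}
\def\Ex{\mathbf{E}}
\def\RR{\mathbb{R}}
\def\KK{\mathbb{K}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cH{{\cal H}}
\def\cE{{\cal E}}
\def\dd{{\rm d}}
\def\eps{\varepsilon}
\def\Id{{\rm Id}}
\def\1{\mathbf{1}}

\begin{document}
\title{Averaging of BSDE with Hidden Forward Equation and Stochastic Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Some coordinates of a nonlinear diffusion are observed in small Gaussian white
noise. The others (volatility, volatility of volatility, and so on to any
depth) are identified through iterated quadratic variations. We find the small
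noise limit of the BSDE driven by the innovation process. The whole forward
process is recovered in the limit, and yet the limit BSDE is in general not
the noise-free one: its driver is the average of the original driver over
products of independent Gaussian matrices. The cause is an oscillation of
order one in the second component of the solution. We construct a
finite-dimensional recurrent filter which follows this oscillation. Together
with the averaged PDE it gives a consistent approximation of both components.
\end{abstract}

\section{Introduction}

The theory of backward stochastic differential equations (BSDE) goes back to
Bismut \cite{B73} and to Pardoux and Peng \cite{PP90}. In financial
applications the first component of a solution is a price and the second one
determines the hedging strategy (see El Karoui {\it et al.} \cite{EPQ97}).
Both must be computable from the available information.

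In the Markovian setting one is given a {\it forward} diffusion $Y$ driven by
a Wiener process $V$, a driver $F$ and a terminal function $\Phi$, and looks
for adapted processes $Z,\Sigma$ such that
\begin{align*}
\dd Z_t=-F(t,Y_t,Z_t,\Sigma_t)\,\dd t+\Sigma_t^\top\dd V_t,\qquad Z_T=\Phi(Y_T).
\end{align*}
They are obtained by evaluating the solution of a semilinear PDE and its
gradient at $(t,Y_t)$. When the forward equation contains an unknown
parameter, Kutoyants and Zhou \cite{KZ14} approximate them by substituting an
estimator in these functions.

Chernoyarov and Kutoyants \cite{CK20} considered a {\it hidden} forward
equation, observed in white noise of intensity $\eps$. The process $V$ is then
unavailable, and they proposed the equation
\begin{align}
\label{1-1}
\dd Z^\eps_t=-F(t,m_t,Z^\eps_t,\Sigma^\eps_t)\,\dd t
+\Sigma_t^{\eps\top}\dd\bar W_t,\qquad Z^\eps_T=\Phi(m_T),
\end{align}
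where $m_t$ is the conditional expectation of $Y_t$ and $\bar W$ is the
innovation process. They asked how three objects are related: the solution of
\eqref{1-1}, the solution of the noise-free BSDE, and the approximation by
substitution. Their model is scalar and linear, its volatility is known up to
a constant parameter, and the three objects have the same limit.

We answer this question for nonlinear multidimensional diffusions whose
unknown volatility is itself a hidden diffusion, and the answer is different.
Take the simplest case $Y=(Y^0,Y^1)$, where the scalar $Y^0$ is driven by
$V^0$ and observed in noise, and its volatility depends on the scalar $Y^1$,
driven by $(V^0,V^1)$. As $\eps\to0$ we have $m\to Y$ and $\bar W\to V^0$. One
therefore expects the limit of \eqref{1-1} to have the driver
$F(t,y,z,\Sigma^0)$, where $\Sigma^0,\Sigma^1$ are the integrands of
$V^0,V^1$. We prove that the limit driver is
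\begin{align*}
\bar F(t,y,z,\Sigma^0,\Sigma^1)=\Ex F(t,y,z,\Sigma^0+\xi\,\Sigma^1),
\qquad \xi\sim{\cal N}(0,1).
\end{align*}
If there are $k$ successive layers of volatility, the last argument becomes
\begin{align}
\label{1-2}
\Sigma^0+\xi^0\Sigma^1+\xi^0\xi^1\Sigma^2+\dots+\xi^0\cdots\xi^{k-1}\Sigma^k
\end{align}
with explicit independent Gaussian matrices $\xi^j$ (Theorem \ref{T1}). The
reason is that for $\eps>0$ every martingale of the observations is an
integral with respect to $\bar W$, while in the limit more Wiener processes
become observable. They are all carried by $\bar W$, through integrands which
oscillate on the time scales $\eps,\eps^{1/2},\eps^{1/4},\dots$ We compute
these integrands recursively from the data and so approximate $\Sigma^\eps$.
Substitution in a fixed function cannot do this (Corollary \ref{C1}).

Let us indicate the closest earlier results. The stability theorems for BSDE
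under convergence of filtrations of Briand, Delyon and M\'emin \cite{BDM02}
and of Papapantoleon, Possama\"{\i} and Saplaouras \cite{PPS21} assume that
the limit of the driving martingales has the representation property. This is
what fails here. Averaged drivers are known for forward equations with a fast
component \cite{BEP15}, \cite{GT18}, but our forward equation does not depend
on $\eps$. Asymptotically optimal low noise filters were constructed by
Katzur {\it et al.} \cite{KBS84} and Picard \cite{P86}, \cite{P91}. In
\cite{P93} Picard estimated a nearly observed semimartingale jointly with its
quadratic variation by a filter with two time scales, and applied it to
non-injective observation functions. That filter is the predecessor of ours
for $k=1$. The sensitivity of the Kalman--Bucy filter to a volatility
parameter was shown in \cite{K19} to be a rapidly oscillating Gaussian
process, and in \cite{CK20} its integral with respect to $\bar W$ produces a
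new Wiener process. This observation was our starting point.

For \eqref{1-1} it is not enough to know the size or the limit law of the
filtering error. We have to identify the innovation, and for this we
approximate the conditional mean of the observed coordinates with accuracy
almost $\eps$, at every depth $k$ (Proposition \ref{P1}). The proof removes
the layers one at a time by means of filtrations with delayed full
information. At each step it uses an integration by parts on the Wiener space,
an idea which we take from Picard \cite{P91}.

\section{Main result}

\subsection{Model of observations and BSDE}

Let $D=D^0\times\dots\times D^k\subset\RR^d$, where the sets
$D^j\subset\RR^{d_j}$ are open and convex. Vectors are split into blocks,
$y=(y^0,\dots,y^k)$, and we write $y^{\le j}=(y^0,\dots,y^j)$, and similarly
$y^{<j}$, $y^{\ge j}$, $y^{>j}$. The forward equation and the observations are
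\begin{align}
\label{2-1}
\dd Y_t&=S(Y_t)\,\dd t+b(Y_t)\,\dd V_t,\qquad Y_0=y_0\in D,\\
\label{2-2}
\dd X_t&=Y^0_t\,\dd t+\eps\,\dd W_t,\qquad X_0=0,\qquad 0\le t\le T.
\end{align}
Here $V,W$ are independent Wiener processes of dimensions $d,d_0$. Put
$a=bb^\top$. The upper left square block of $a$ corresponding to $y^{\le j}$
is denoted by $a_{\le j}$, and $a_{<j}$, $b_{<j}$ are defined likewise. For
$v\in\RR^{d_{j+1}}$ let $\partial_v$ be the derivative with respect to
$y^{j+1}$ in the direction $v$.

\medskip
{\it Conditions ${\cal A}$.}

${\cal A}_1$. {\it The functions $S,b$ are infinitely differentiable on $D$
and $a$ is positive definite. The process $Y$ stays in $D$ and
$\Ex\sup_{t\le T}|Y_t|^2<\infty$.}

${\cal A}_2$. {\it For $j<k$ the matrix $a_{\le j}$ depends on $y^{\le j+1}$
only, and $\partial_va_{\le j}(y)\ne0$ for all $y\in D$ and all $v\neq0$ in
$\RR^{d_{j+1}}$.}
\medskip

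Thus $Y^{j+1}$ consists of the new coordinates which appear in the quadratic
variation of $Y^{\le j}$. The blocks may be correlated and the drift may
depend on all of them. For example, the Heston model under the Feller
condition, with correlation in $(-1,1)$, satisfies ${\cal A}$ with $k=1$.

A change of the square root $b$ of $a$ only rotates $V$. We choose a block
lower triangular root with rows $b_j=(b_{j0},\dots,b_{jj})$, together with
symmetric positive definite matrices $L_j,K_j$ of size $d_j$, by the following
recursion. Start with $L_0=\Id$ and put
\begin{align}
&b_{j,<j}=a_{j,<j}\,(b_{<j}^\top)^{-1},\qquad
K_j=\bigl[L_j\bigl(a_{jj}-b_{j,<j}b_{j,<j}^\top\bigr)L_j\bigr]^{1/2},\qquad
b_{jj}=L_j^{-1}K_j,\nonumber\\
\label{2-3}
&|L_{j+1}v|^2=\tfrac12\bigl\|K_j^{-1/2}L_j\,\partial_vb_j\bigr\|_{\rm HS}^2,
\qquad v\in\RR^{d_{j+1}}.
\end{align}
By induction $L_j$ depends on $y^{\le j}$ only, and $b_j,K_j$ on
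$y^{\le j+1}$ only. If $\partial_vb_j=0$, then $\partial_va_{\le j}=0$. Hence
the form \eqref{2-3} is positive definite and all these functions are smooth.
For scalar blocks $L_1^2=(\partial b_{00}/\partial y^1)^2/(2b_{00})$, which is
the density of the Fisher information in \cite{K19}, \cite{CK20}.

For $j<k$ define a linear map $C_j(y)$ from $\RR^{d_0+\dots+d_j}$ to the
$d_j\times d_{j+1}$ matrices by
\begin{align}
\label{2-4}
(C_j\,\omega)\,L_{j+1}v=L_j\,(\partial_vb_j)\,\omega .
\end{align}
For fixed $y$ consider the matrix Ornstein--Uhlenbeck process
\begin{align}
\label{2-5}
\dd\zeta_t=-K_j(y)\,\zeta_t\,\dd t+C_j(y)\,\dd\beta_t,
\end{align}
where $\beta$ is a Wiener process. Let $\mu^j_y$ be its centered Gaussian
invariant law and let $\mu_y=\mu_y^0\otimes\dots\otimes\mu_y^{k-1}$. For
$\xi=(\xi^0,\dots,\xi^{k-1})$ let $\Xi(\xi)$ be the $d\times d_0$ matrix with
the block rows
\begin{align*}
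\Xi^0=\Id,\qquad \Xi^j=(\xi^0\xi^1\cdots\xi^{j-1})^\top .
\end{align*}
Then $\Xi(\xi)^\top\Sigma$ is the sum \eqref{1-2}. For a polynomial $P(\xi)$
we write $\bar P(y)=\int P\,\dd\mu_y$.

\begin{lemma}
\label{L1}
For all $y\in D$ we have $\int\Xi\,\Xi^\top\dd\mu_y=\Id$.
\end{lemma}
\begin{proof}
By \eqref{2-3}--\eqref{2-5},
\begin{align*}
\int|\xi^jL_{j+1}v|^2\,\dd\mu_y
=\int_0^\infty\bigl\|e^{-K_ju}L_j\partial_vb_j\bigr\|_{\rm HS}^2\,\dd u
=|L_{j+1}v|^2 .
\end{align*}
So $\xi^{j\top}\xi^j$ has mean $\Id$. Integrating successively in
$\xi^0,\xi^1,\dots$ we obtain the diagonal blocks. For $i<j$ the block
$\Xi^i\Xi^{j\top}$ is linear in $\xi^{j-1}$ and has mean zero.
\end{proof}

{\it Condition ${\cal B}$. The real function $F(t,y,z,\sigma)$ is continuous
on $[0,T]\times\RR^d\times\RR\times\RR^{d_0}$ and Lipschitz in $(y,z,\sigma)$
uniformly in $t$. The function $\Phi$ is Lipschitz.}
\medskip

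Let $(\cG_t)$ be the filtration of $X$, let $m_t=\Ex(Y_t|\cG_t)$ and
$\dd\bar W_t=\eps^{-1}(\dd X_t-m^0_t\dd t)$. By the theorem of Fujisaki,
Kallianpur and Kunita \cite{FKK72}, $\bar W$ is a $\cG$-Wiener process and
every centered square integrable $\cG$-martingale is a stochastic integral
with respect to it. Hence \eqref{1-1} has a unique square integrable
$\cG$-adapted solution.

Introduce the {\it averaged driver} and the {\it averaged BSDE}
\begin{align}
\label{2-6}
&\bar F(t,y,z,\Sigma)=\int F\bigl(t,y,z,\Xi(\xi)^\top\Sigma\bigr)\,\mu_y(\dd\xi),
\qquad\Sigma\in\RR^d,\\
\label{2-7}
&\dd Z_t=-\bar F(t,Y_t,Z_t,\Sigma_t)\,\dd t+\Sigma_t^\top\dd V_t,
\qquad Z_T=\Phi(Y_T).
\end{align}
By Lemma \ref{L1} the function $\bar F$ is uniformly Lipschitz in
$(z,\Sigma)$. So \eqref{2-7} has a unique square integrable solution adapted
to $\cF^V=\cF^Y$.

\subsection{Preliminary estimates}

We write $g_{s,t}=g_t-g_s$. A quantity is {\it negligible} if it is
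$O(\eps^n)$ for every $n$, and an event is negligible if its probability is.
For random variables $R$ and $r>0$ which depend on $\eps$ and on deterministic
time arguments, $R\prec r$ means that
\begin{align*}
\|R/r\|_{L^q}=O(\eps^{-\eta})\qquad\mbox{for all }q\ge1,\ \eta>0,
\end{align*}
uniformly in the time arguments. We say that $R\prec r$ {\it before} a
stopping time $\sigma$ if $\1_{\{t\le\sigma\}}R\prec r$, where $t$ is the
largest time argument. Such bounds can be added and multiplied. If $r$ is
deterministic and $\phi_u\prec r$, then $\int_s^t\phi_u\dd u\prec r(t-s)$, and
for adapted $\phi$ the integral with respect to a Wiener process is
$\prec r\sqrt{t-s}$. A conditional expectation preserves the bound if $r$ and
the indicator are measurable with respect to the conditioning $\sigma$-field.

In the next two lemmas $\delta\in[\eps,1]$. They hold also before a stopping
time. The first one is Young's estimate \cite{Y36} at the critical exponent.

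\begin{lemma}
\label{L2}
Suppose that $\alpha_t\prec1$, $\phi_t\prec1$ and that for $t-s\le\delta$
\begin{align*}
\int_s^t\alpha_u\,\dd u\prec\delta\sqrt{t-s},\qquad
\phi_{s,t}\prec\sqrt{(t-s+\delta^2)/\delta}.
\end{align*}
Then $\int_s^t\phi_u\alpha_u\,\dd u\prec\delta\sqrt{t-s}+\sqrt\delta\,(t-s)$
for all $s<t$.
\end{lemma}
\begin{proof}
Let $t-s\le\delta$. Put $S_n=\sum_i\phi_{t_i}\int_{t_i}^{t_{i+1}}\alpha_u\dd u$
for the partition of $[s,t]$ with step $h_n=2^{-n}(t-s)$. Then
$S_0\prec\delta\sqrt{t-s}$. As long as $h_n>\delta^2$,
\begin{align*}
S_{n+1}-S_n\prec2^n\sqrt{h_n/\delta}\;\delta\sqrt{h_n}=\sqrt\delta\,(t-s).
\end{align*}
There are $O(\ln(1/\eps))$ such $n$. For the first $n$ with $h_n\le\delta^2$
the difference between the integral and $S_n$ is $\prec\sqrt\delta\,(t-s)$. A
longer interval is cut into pieces of lengths in $[\delta/2,\delta]$.
\end{proof}

Let $K,K'$ be random symmetric matrices with spectra in a fixed compact subset
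of $(0,\infty)$. For a continuous process $g$ define
$J^K(g)=\int_s^te^{-K(t-u)/\delta}\dd g_u$ pathwise by
\begin{align*}
J^K(g)=e^{-K(t-s)/\delta}g_{s,t}
+\delta^{-1}\int_s^tKe^{-K(t-u)/\delta}g_{u,t}\,\dd u .
\end{align*}

\begin{lemma}
\label{L3}
If $\dd z_u=-\delta^{-1}Kz_u\dd u+\dd g_u$ on $[s,t]$, then
$z_t=e^{-K(t-s)/\delta}z_s+J^K(g)$. If $g_{u,t}\prec r\,(1+(t-u)/\delta)$ with
deterministic $r$, then $J^K(g)\prec r$ and
$J^K(g)-J^{K'}(g)\prec r\,|K-K'|$.
\end{lemma}
\begin{proof}
The first assertion is the variation of constants formula. The others follow
from $|e^{-Ku}|\le e^{-cu}$, $|e^{-Ku}-e^{-K'u}|\le|K-K'|\,ue^{-cu}$ and
Minkowski's inequality.
\end{proof}

The last lemma is an approximate integration by parts under a conditional law.
Let $(B,I)$ be a Wiener process on $[s,t]$ for a filtration $(\cE_u)$, with
$B_s=0$, $I_s=0$. Suppose that
\begin{align*}
\dd O_u=\dd I_u+(g_uB_u+f_u+\rho_u)\,\dd u,\qquad O_s=0,
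\end{align*}
where $\rho$ is $\cE$-progressive and $g,f$ are predictable for
$\cH_u=\cE_s\vee\sigma(O_{u'},u'\le u)$. Let $h$ be an $\cE_s$-measurable
absolutely continuous path with $h_s=0$, and put
\begin{align*}
M=\int_s^t\dot h_u^\top\dd B_u-\int_s^t(g_uh_u)^\top\dd I_u .
\end{align*}

\begin{lemma}
\label{L4}
Suppose that $g,f,\dot h$ are bounded by a power of $1/\eps$, that
$\int_s^t(|\dot h|^2+|gh|^2)\,\dd u\prec1$ and that
$\int_s^t|\rho|^2\dd u\prec r^2$ with a deterministic $r\ge\eps$. Then
$\Ex(M|\cH_t)\prec r$.
\end{lemma}
\begin{proof}
Fix $\eta>0$ and put $\bar r=\eps^{-\eta}r$. As $M\prec1$, we may assume that
$\bar r\le1$. Let $\theta$ be the minimum of $t$ and the first time at which
$\int_s^u|\rho|^2=\bar r^2$. The event
$\Omega_0=\{\int_s^t|\rho|^2<\bar r^2\}$ belongs to $\cE_\theta$ and has
negligible complement. Put
$O^*_u=O_{u\wedge\theta}+I_u-I_{u\wedge\theta}$. Let $\psi$ be
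$\cH_t$-measurable with $|\psi|\le1$. Write $g,f,\psi$ as
$\cE_s$-measurable functionals of the path $O$, non-anticipative in the case
of $g,f$. Denote by $g^*,f^*,\psi^*$ the same functionals of $O^*$.

By Girsanov's theorem we remove the drift of $O^*$ and obtain a measure $\Rb$
under which $(B,O^*)$ is a Wiener process independent of $\cE_s$. Define
$\dd\Qb=\Pi(B)\,\dd\Rb$, where
\begin{align*}
\Pi(B)=\exp\Bigl\{\int_s^t(g^*B+f^*)^\top\dd O^*
-\frac12\int_s^t|g^*B+f^*|^2\dd u\Bigr\}.
\end{align*}
Both changes of measure are justified by Novikov's condition on short
subintervals, because $g,f$ and $\int_s^\theta|\rho|^2$ are bounded and $B$ is
a Wiener process. Let
\begin{align*}
M^*=\int_s^t\dot h^\top\dd B
-\int_s^t(g^*h)^\top\bigl(\dd O^*-(g^*B+f^*)\,\dd u\bigr).
\end{align*}
Under $\Qb$ this is the terminal value of a martingale with bounded bracket.
The Cameron--Martin formula for the shift $B\mapsto B-\lambda h$ under $\Rb$
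gives
\begin{align*}
\Ex_\Qb\psi^*=\Ex_\Rb\Bigl[\psi^*\,\Pi(B-\lambda h)\,
e^{\lambda\int\dot h^\top\dd B-\frac{\lambda^2}2\int|\dot h|^2\dd u}\Bigr]
=\Ex_\Qb\Bigl[\psi^*e^{\lambda M^*-\frac{\lambda^2}2\langle M^*\rangle}\Bigr].
\end{align*}
Differentiating at $\lambda=0$ we get $\Ex_\Qb\psi^*M^*=0$.

On $\cE_\theta$ the density of $\Qb$ with respect to $\Pb$ is
${\cal Z}=\exp\{-\int_s^\theta\rho^\top\dd I-\frac12\int_s^\theta|\rho|^2\dd u\}$,
and $\|{\cal Z}-1\|_{L^q}\le C_q\bar r$. In particular $\Qb(\Omega_0^c)$ is
negligible. On $\Omega_0$ we have $O^*=O$. Consequently $\Ex\,\psi M'$ is
negligible uniformly in $\psi$, where
\begin{align*}
M'=\1_{\Omega_0}{\cal Z}\Bigl(M-\int_s^t(gh)^\top\rho\,\dd u\Bigr).
\end{align*}
So $\Ex(M'|\cH_t)$ is negligible in $L^1$ and, by interpolation, in each
$L^q$. It remains to note that $\|M-M'\|_{L^q}=O(\eps^{-\eta}\bar r)$ and that
$\eta$ is arbitrary.
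\end{proof}

\subsection{Multi-step filter}

Introduce the time scales and the weight
\begin{align*}
\delta_j=\eps^{2^{-j}}\quad(\mbox{so that }\delta_{j+1}=\sqrt{\delta_j}\,),
\qquad w_t=(t+\eps)^{-1/2}.
\end{align*}
We define $\hat Y_t$ and $\xi_t=(\xi^0_t,\dots,\xi_t^{k-1})$ by
$\hat Y_0=y_0$, $\xi_0=0$ and the recurrent equations
\begin{align}
&\dd N_t=\eps^{-1}\bigl(\dd X_t-\hat Y^0_t\dd t\bigr),\qquad
\dd\hat V_t=\Xi_t\,\dd N_t,\qquad\Xi_t=\Xi(\xi_t),\nonumber\\
\label{2-8}
&\dd\hat Y_t=b(\hat Y_t)\,\dd\hat V_t,\qquad
\dd\xi^j_t=-\delta_j^{-1}K_j(\hat Y_t)\,\xi^j_t\,\dd t
+\delta_j^{-1/2}C_j(\hat Y_t)\,\dd\hat V_t^{\le j}.
\end{align}
The solution exists up to an explosion time, after which we reset it to
$(y_0,0)$. A {\it box} is a product $\KK\subset D$ of compact convex subsets
of the $D^j$ with $y_0$ in its interior. Given a box, let $\tau$ be the
minimum of $T$ and the first time at which $\hat Y_t\in\partial\KK$ or
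$|\xi_t|=1/\eps$.

\begin{proposition}
\label{P1}
Let the conditions ${\cal A}$ hold. Then for every box, every $j\le k$ and
every $\eta>0$ the following events are negligible, the last one uniformly in
$t$:
\begin{align}
\label{2-9}
&\Bigl\{\sup_{t\le\tau}|Y^j_t-\hat Y^j_t|>\eps^{-\eta}\sqrt{\delta_j}\Bigr\},
\qquad\Bigl\{\sup_{t\le\tau}|\xi_t|>\eps^{-\eta}\Bigr\},\\
\label{2-10}
&\bigl\{t\le\tau,\ |m^j_t-\hat Y^j_t|>\eps^{-\eta}\,\delta_j\,w_t\bigr\}.
\end{align}
Moreover, $\limsup_{\eps\to0}\Pb(\tau<T)\to0$ as the box increases to $D$, and
for every polynomial $P$ and every $t\le T$
\begin{align}
\label{2-11}
\int_0^tP(\xi_u)\,\dd u\longrightarrow\int_0^t\bar P(Y_u)\,\dd u
\qquad\mbox{in probability}.
\end{align}
\end{proposition}

\begin{proof}
{\it Localization.} Take a box $\KK'$ with $\KK$ in its interior, and
functions $\chi_j\in C_c^\infty(D^j)$ with values in $[0,1]$ and equal to $1$
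on the $j$-th factor of $\KK'$. Compose $S,b,L_j,K_j$ with the map
$y^j\mapsto y_0^j+\chi_j(y^j)(y^j-y_0^j)$, $0\le j\le k$. The new functions
are bounded on $\RR^d$ with all derivatives, and $b,L_j,K_j$ have bounded
inverses. They depend on the same blocks as before and satisfy
$L_jb_{jj}=K_j$. Put $\Delta=Y-\hat Y$, stop $\hat Y,\hat V,\xi$ at $\tau$,
and let
\begin{align*}
\dd N_t=\dd W_t+\1_{\{t\le\tau\}}\eps^{-1}\Delta^0_t\,\dd t .
\end{align*}
The stopped filter is a non-anticipative functional of $N$. We work in this
auxiliary model until the last paragraph of the proof.

The coefficients of the It\^o processes $Y,N,\hat Y,\hat V,\xi$, and hence
their H\"older norms of order $1/3$, are now bounded in every $L^q$ by a power
of $1/\eps$. This has two consequences. Negligible events may be ignored in
the estimates below. Also, by the use of a grid of step $\eps^n$, a pointwise
bound by a power of $\eps$ for a process with such a H\"older norm extends to
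its supremum.

\medskip
{\it The induction.} Let $\cF^0=\cF$ be the filtration of $(V,W)$. For
$1\le j\le k+1$ put
\begin{align*}
\cF^j_t=\cF^N_t\vee\sigma\bigl(V^{\ge j}_u,\,u\le t\bigr)\vee\cF_{(t-\delta_j)^+}.
\end{align*}
These filtrations decrease in $j$. Taking progressive versions, define
\begin{align*}
A^j_t=\1_{\{t\le\tau\}}\eps^{-1}\Ex(\Delta^0_t|\cF^j_t),\qquad
I^j_t=N_t-\int_0^tA^j_u\,\dd u .
\end{align*}
By L\'evy's theorem $(I^j,V^{\ge j})$ is an $\cF^j$-Wiener process. We show
that for $j\le k$ the following estimates hold before $\tau$:
\begin{align}
&A^j_t-\delta_j^{-1}\,\Xi_t^{j\top}L_j(\hat Y_t)\Delta^j_t
\prec w_t+\delta_j^{-1}|\Delta^j_t|^2,\tag{D$_j$}\\
&\Delta^j_t\prec\sqrt{\delta_j},\qquad\xi^j_t\prec1,\qquad
\xi^j_{s,t}\prec\sqrt{(t-s)/\delta_j},\tag{E$_j$}\\
&\int_s^t\bigl[P(\xi_u)-\bar P(\hat Y_u)\bigr]\dd u\prec\delta_j\sqrt{t-s}.
\tag{M$_j$}
\end{align}
Here $t-s\le\delta_j$, and $P$ is any polynomial in $\xi^{<j}$, so that
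$\bar P$ depends on $y^{\le j}$ only. Terms containing $\xi^k$ or the block
$k+1$ are understood to be zero.

The estimate (D$_0$) is trivial. We fix $j$, assume (D$_j$) and also (E$_i$),
(M$_i$) for $i<j$, and prove (E$_j$), (M$_j$), (D$_{j+1}$). Write
$\delta,A,I$ for $\delta_j,A^j,I^j$.

\medskip
{\it Step 1. A priori bounds.} The state is almost $\cF^j$-adapted. Indeed,
with $t'=(t-\delta)^+$ put
\begin{align*}
\bar Y_t=Y_{t'}+b(Y_{t'})
\begin{pmatrix}b_{<j}(Y_{t'})^{-1}\bigl(\hat Y_t^{<j}-Y_{t'}^{<j}\bigr)\\[2pt]
V^{\ge j}_{t',t}\end{pmatrix}.
\end{align*}
This process is continuous and $\cF^j$-adapted. We have
$Y_{t',t}-b(Y_{t'})V_{t',t}\prec\delta$, and $\Delta^{<j}_t\prec\delta$ by
(E$_i$), $i<j$. Hence
\begin{align}
\label{2-12}
\bar Y_t-Y_t\prec\delta\qquad\mbox{before }\tau .
\end{align}
Fix a small $\gamma>0$ and put $\Lambda=\eps^{-\gamma}$,
$\ell=\Lambda\delta$,
\begin{align*}
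x_t=\delta^{-1/2}L_j(\hat Y_t)\bigl(\bar Y^j_t-\hat Y^j_t\bigr),\qquad
\sigma=\tau\wedge\inf\{t:|x_t|+|\xi^j_t|\ge\Lambda\}.
\end{align*}
We write $R\preceq r$, or $R=O_*(r)$, if $R\prec\Lambda^cr$ with a constant
$c$ independent of $\gamma$. Lemmas \ref{L2} and \ref{L3} remain true for
$\preceq$ by homogeneity. In Steps 1--3 all estimates are before the
$\cF^j$-stopping time $\sigma$, and $t-s\le\ell$.

We have $\Xi^{\le j}\prec1$ and $\Xi^{j+1}\preceq1$. By (D$_j$) and
\eqref{2-12},
\begin{align}
\label{2-13}
A_t=\delta^{-1/2}\,\Xi_t^{j\top}x_t+\rho_t,\qquad\rho_t\prec w_t+\Lambda^2,
\qquad\int_s^t|\rho_u|\,\dd u\prec\sqrt{t-s}.
\end{align}
The last bound uses $\int_s^tw_u\dd u\le2\sqrt{t-s}$ and
$\Lambda^2\sqrt\ell\le1$. So $\int_s^t|A_u|\dd u\preceq\sqrt{t-s}$. As
$\dd N=\dd I+A\,\dd t$, for every $\cF^j$-adapted $\phi$ and deterministic $r$
\begin{align}
\label{2-14}
\phi_u\preceq r\ \mbox{ on }[s,t]\quad\Longrightarrow\quad
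\int_s^t\phi_u\,\dd N_u\preceq r\sqrt{t-s}.
\end{align}
It follows that
\begin{align}
\label{2-15}
&\hat V_{s,t}^{\le j+1},\ \hat Y_{s,t}^{\le j+1}\preceq\sqrt{t-s},\qquad
\xi^j_{s,t}\preceq\sqrt{(t-s)/\delta},\\
\label{2-16}
&x_{s,t}=\delta^{-1/2}L_j(\hat Y_s)\,\Delta^j_{s,t}+O_*(\sqrt\delta\,)
\preceq\sqrt{(t-s+\delta^2)/\delta}.
\end{align}
Since $b_i$ depends on $y^{\le i+1}$ only, we also have for $i\le j$
\begin{align}
\label{2-17}
Y^i_{s,t}=b_i(Y_s)V_{s,t}^{\le i}+O_*(\delta),\qquad
\hat Y^i_{s,t}=b_i(\hat Y_s)\hat V_{s,t}^{\le i}+O_*(\delta).
\end{align}

\medskip
{\it Step 2. Averaging.} We prove (M$_j$) with $\preceq$ in place of $\prec$.
There is nothing to prove for $j=0$. Let $j\ge1$ and $\zeta=\xi^{j-1}$. It is
enough to take $P=P_1(\xi^{<j-1})\,Q(\zeta)$. Apply Lemma \ref{L2} on the
scale $\delta_{j-1}=\delta^2$. By (E$_{j-1}$) and (M$_{j-1}$) it gives, for
all polynomials $P_1,Q$,
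\begin{align}
\label{2-18}
\int_s^tQ(\zeta_u)\bigl[P_1(\xi_u)-\bar P_1(\hat Y_u)\bigr]\dd u
\prec\delta\sqrt{t-s}.
\end{align}
By \eqref{2-15}, replacing a smooth function of $\hat Y_u^{\le j}$ by its
value at $u=s$ in an integral over $[s,t]$ costs
$O_*((t-s)^{3/2})=O_*(\delta\sqrt{t-s})$. So it remains to show that
\begin{align}
\label{2-19}
\int_s^t\bigl[Q(\zeta_u)-\bar Q(\hat Y_s)\bigr]\dd u\preceq\delta\sqrt{t-s}.
\end{align}
Let ${\cal L}_y$ be the generator of \eqref{2-5} with index $j-1$. For a
monomial $f$ It\^o's formula gives
\begin{align*}
\delta^2\bigl[f(\zeta_t)-f(\zeta_s)\bigr]&=\int_s^t{\cal L}_{\hat Y_u}f(\zeta_u)\,\dd u
+\int_s^t{\rm tr}\Bigl[q(\hat Y_u,\zeta_u)
\bigl(\Xi_u^{<j}\Xi_u^{<j\top}-\Id\bigr)\Bigr]\dd u\\
&\quad+\delta\int_s^tf'(\zeta_u)\,C_{j-1}(\hat Y_u)\,\Xi^{<j}_u\,\dd N_u ,
\end{align*}
where $q$ is a polynomial in $\zeta$ with coefficients smooth in $y^{\le j}$.
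The left side is $O_*(\delta\sqrt{t-s})$ by (E$_{j-1}$). So is the second
integral, by Lemma \ref{L1} and \eqref{2-18} after freezing $\hat Y$, and so
is the last term, by \eqref{2-14}. Therefore
$\int_s^t{\cal L}_{\hat Y_s}f(\zeta_u)\,\dd u\preceq\delta\sqrt{t-s}$.

The second order part of ${\cal L}_y$ lowers the degree of a polynomial. Its
first order part is invertible on the homogeneous polynomials of each positive
degree, because $K_{j-1}$ is positive definite. Hence $Q$ is the sum of a
constant and of a linear combination of the ${\cal L}_yf$, with coefficients
bounded for $y\in\KK$. Integration with respect to $\mu_y$ shows that the
constant is $\bar Q(y)$. This proves \eqref{2-19}.

\medskip
{\it Step 3. Stability.} By Step 2 and Lemma \ref{L1} we can apply Lemma
\ref{L2} to the entries of $\Xi^{\le j}\Xi^{\le j\top}-\Id$ and of $x$.
Together with \eqref{2-13} this gives, for $i\le j$,
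\begin{align}
\label{2-20}
\hat V^i_{s,t}=\int_s^t\Xi^i_u\,(\dd I_u+\rho_u\dd u)
+\1_{\{i=j\}}\,\delta^{-1/2}\int_s^tx_u\,\dd u+O_*(\delta).
\end{align}
Put $\hat K=K_j(\hat Y_s)$. From \eqref{2-16}, \eqref{2-17}, \eqref{2-20} we
obtain
\begin{align*}
x_{s,t}&=-\delta^{-1}\hat K\int_s^tx_u\,\dd u+\delta^{-1/2}G_t+O_*(\sqrt\delta\,),\\
G_t&=L_j(\hat Y_s)\Bigl[Y^j_{s,t}
-b_j(\hat Y_s)\int_s^t\Xi_u^{\le j}(\dd I_u+\rho_u\dd u)\Bigr].
\end{align*}
Here $G_{u,t}\prec\sqrt{t-u}$, without any power of $\Lambda$. Apply Lemma
\ref{L3} with $s=(t-\ell)^+$. The initial term is zero or at most
$\Lambda e^{-c\Lambda}$. Hence $x_t\prec1+\Lambda^c\sqrt\delta$, and
$x_t\prec1$ if $\gamma$ is small. Now \eqref{2-13} yields
$\hat V^{\le j}_{u,t}\prec\sqrt\delta\,(1+(t-u)/\delta)$. In the equation
\eqref{2-8} for $\xi^j$ we freeze $\hat Y$ at time $s$, with an error
$O_*(\sqrt\delta\,)$ by \eqref{2-14}, \eqref{2-15}. Lemma \ref{L3} then gives
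\begin{align}
\label{2-21}
\xi^j_t=\delta^{-1/2}J^{\hat K}\bigl(C_j(\hat Y_s)\hat V^{\le j}\bigr)
+O_*(\sqrt\delta\,)\prec1 .
\end{align}
Thus $\sup_{t\le\sigma}(|x_t|+|\xi^j_t|)\prec1$, and the event
$\{\sigma<\tau\}$ is negligible. All the estimates of Steps 1--3 therefore
hold before $\tau$. Since $\gamma$ is arbitrarily small, (E$_j$) and (M$_j$)
follow.

\medskip
{\it Step 4. Expansion of the error.} From now on the estimates are before
$\tau$. Let $t\ge2\ell$, $s=t-\ell$ and $u\in[s,t]$, so that $w_u\le2w_t$.
Introduce the $\cF^j_s$-measurable matrices
\begin{align*}
K=K_j(\bar Y_s),\qquad H=L_j(\hat Y_s)\bigl[b_j(\bar Y_s)-b_j(\hat Y_s)\bigr].
\end{align*}
The functions $b_{<j}$ and $L_j$ depend on $y^{\le j}$ only, so their values
at $Y_s,\bar Y_s,\hat Y_s$ differ by $O_*(\sqrt\delta\,)$. As
$\Delta^{<j}\prec\delta$, the relations \eqref{2-17} with $i<j$ imply that
$V^{<j}_{s,u}-\hat V^{<j}_{s,u}\preceq\delta$. Then \eqref{2-16} and
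\eqref{2-17} with $i=j$ give
\begin{align}
\label{2-22}
x_{s,u}=\delta^{-1/2}\Bigl[K\bigl(V^j_{s,u}-\hat V^j_{s,u}\bigr)
+H\hat V^{\le j}_{s,u}\Bigr]+O_*(\sqrt\delta\,).
\end{align}
In the first term replace $\hat V^j$ by \eqref{2-20}, where the integral
containing $\rho$ is $O_*(\delta w_t)$. By Lemma \ref{L3},
\begin{align*}
x_t&=e_t+\delta^{-1/2}J^K\bigl(H\hat V^{\le j}\bigr)+O_*(\sqrt\delta\,w_t),\\
e_t&=\delta^{-1/2}\int_s^tKe^{-K(t-u)/\delta}\bigl(\dd V^j_u-\Xi^j_u\,\dd I_u\bigr).
\end{align*}
Put $v=\Delta_t^{j+1}$. At this stage we know only that $v\prec1$. Up to
$O_*(\sqrt\delta\,)$, the blocks $0,\dots,j$ of $\bar Y_s-\hat Y_s$ are zero
and the block $j+1$ equals $v$. Hence
\begin{align*}
H=L_j(\hat Y_s)\,\partial_vb_j(\hat Y_s)+O_*(\sqrt\delta+|v|^2),\qquad
K-\hat K\preceq\sqrt\delta+|v| .
\end{align*}
Using Lemma \ref{L3}, the definition \eqref{2-4} and \eqref{2-21}, we arrive
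at
\begin{align}
\label{2-23}
x_t=e_t+\xi^j_tL_{j+1}(\hat Y_t)\Delta_t^{j+1}
+O_*\bigl(\sqrt\delta\,w_t+|\Delta_t^{j+1}|^2\bigr).
\end{align}

\medskip
{\it Step 5. Passage to the next filtration.} By \eqref{2-13} and
\eqref{2-22} we have $A_u=g_uV^j_{s,u}+f_u+\rho'_u$ on $[s,t]$, where
$\rho'_u\preceq w_t$ and, for $u\le\tau$,
\begin{align*}
g_u=\delta^{-1}\Xi_u^{j\top}K,\qquad
f_u=\delta^{-1}\Xi_u^{j\top}\bigl[\sqrt\delta\,x_s+H\hat V^{\le j}_{s,u}
-K\hat V^j_{s,u}\bigr].
\end{align*}
For $u>\tau$ all these terms are zero. We truncate $f$ at a large power of
$1/\eps$ and move the negligible excess to $\rho'$. Apply Lemma \ref{L4} with
$\cE=\cF^j$, $B_u=V^j_{s,u}$, $O_u=(N_{s,u},V^{>j}_{s,u})$ and
\begin{align*}
h_u=\sqrt\delta\,\bigl(e^{-K(t-u)/\delta}-e^{-K\Lambda}\bigr)p,\qquad
p\in\RR^{d_j}.
\end{align*}
The components $V^{>j}$ of $O$ have no drift. As $K$ is symmetric,
$M=p^\top e_t$ up to an exponentially small term. Moreover
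$\int_s^t(|\dot h|^2+|gh|^2)\dd u\prec1$ and
$\int_s^t|\rho'|^2\dd u\preceq\delta w_t^2$. For small $\gamma$ and $\eps$ we
have $\delta_{j+1}\ge\ell+\delta$, and so $\cF_t^{j+1}\subset\cH_t$. Therefore
$\Ex(e_t|\cF^{j+1}_t)\preceq\sqrt\delta\,w_t$.

Since (E$_j$) is proved, \eqref{2-12} is available at the level $j+1$. It
shows that $\Delta_t^{j+1}$ is $\cF_t^{j+1}$-measurable up to an error
$\prec\delta_{j+1}=\sqrt\delta$. Taking the conditional expectation in
\eqref{2-23} we obtain
\begin{align}
\label{2-24}
\Ex(x_t|\cF^{j+1}_t)-\xi^j_tL_{j+1}(\hat Y_t)\Delta_t^{j+1}
\preceq\sqrt\delta\,w_t+|\Delta_t^{j+1}|^2 .
\end{align}
For $t<2\ell$ this is true as well, because the left side is $\prec1$ and
$1\preceq\sqrt\delta\,w_t$. Neither side depends on $\gamma$, so \eqref{2-24}
holds with $\prec$. Finally, $\rho_t\prec w_t$ by (D$_j$), (E$_j$), and
\begin{align*}
A^{j+1}_t=\Ex(A_t|\cF^{j+1}_t),\qquad
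\delta^{-1/2}\,\Xi^{j\top}\xi^j=\delta_{j+1}^{-1}\,(\Xi^{j+1})^\top .
\end{align*}
Hence \eqref{2-13} and \eqref{2-24} give (D$_{j+1}$). The induction is
complete.

\medskip
{\it Conclusion.} We now know that $|\Delta^{j+1}|^2\prec\sqrt{\delta_j}$.
Conditioning \eqref{2-24} on $\cF^N_t$ and arguing downwards from $j=k$, we
find that before $\tau$
\begin{align}
\label{2-25}
\Ex(\Delta^j_t|\cF^N_t)\prec\delta_jw_t,\qquad 0\le j\le k .
\end{align}

Let us return to the original model. The two models coincide up to $\tau$
unless $Y$ leaves $\KK'$ earlier, and this event is negligible by (E$_j$),
$j\le k$. So the events \eqref{2-9} are negligible. It follows that
$\limsup\Pb(\tau<T)$ is at most the probability that $Y$ reaches
$\partial\KK$ on $[0,T]$. The convergence \eqref{2-11} follows by summing
(M$_k$) over $O(1/\delta_k)$ intervals. For \eqref{2-10} put
$r=\frac12\eps^{-\eta}\delta_jw_t$ and fix a unit vector $p$. The event
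$\Gamma=\{t\le\tau,\ p^\top(m^j_t-\hat Y^j_t)>2r\}$ is determined by the path
of $N$ up to $t\wedge\tau$, and so has a counterpart in the auxiliary model.
By the Cauchy--Schwarz inequality, $\Pb(\Gamma)$ and
$\Ex\1_\Gamma\Delta^j_t$ differ negligibly between the models. Hence
\eqref{2-25} gives
\begin{align*}
2r\,\Pb(\Gamma)\le\Ex\,\1_\Gamma\,p^\top\Delta^j_t\le r\,\Pb(\Gamma)+O(\eps^n)
\end{align*}
for every $n$. Thus $\Gamma$ is negligible, which proves \eqref{2-10}.
\end{proof}

\subsection{Approximation}

We begin with two consequences of Proposition \ref{P1}. First,
$\sup_t|\hat Y_t-Y_t|\to0$ in probability. Bounded continuous functions of
finitely many values $Y_u$, $u\le t$, are dense in $L^2(\cF^V_t)$. Therefore
\begin{align}
\label{3-1}
\Ex(\kappa|\cG_t)\longrightarrow\kappa\quad\mbox{in }L^2\qquad
\mbox{for all }\kappa\in L^2(\cF^V_t).
\end{align}
Second, let $f(t,\xi)$ be a random function which is jointly continuous,
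apart from finitely many jumps in $t$, and has a polynomial majorant in $\xi$.
Then
\begin{align}
\label{3-2}
\int_0^Tf(t,\xi_t)\,\dd t\longrightarrow
\int_0^T\!\!\int f(t,\xi)\,\mu_{Y_t}(\dd\xi)\,\dd t\qquad\mbox{in probability}.
\end{align}
Indeed, every sequence $\eps\to0$ has a subsequence along which \eqref{2-11}
holds almost surely for all monomials and for $t$ in a countable dense set
containing $T$. A mixture of centered Gaussian laws with bounded covariances
is determined by its moments. So along this subsequence the occupation
measures of $(t,\xi_t)$ converge weakly, with all moments, to
$\mu_{Y_t}(\dd\xi)\dd t$. In particular, $\int_0^T|\Xi_t|^2\dd t$ is bounded
in probability.

Let $\mathbb H$ be the Hilbert space of $\cF^V$-predictable processes $g$ in
$\RR^d$ with $\Ex\int_0^T|g_t|^2\dd t<\infty$. For $g\in\mathbb H$ define the
$\cG$-predictable process $T_\eps g$ by
\begin{align*}
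\Ex\Bigl(\int_0^tg^\top\dd V\,\Big|\,\cG_t\Bigr)=\int_0^t(T_\eps g)^\top\dd\bar W .
\end{align*}
The map $T_\eps$ is a linear contraction in the norm of
$L^2(\dd t\times\Pb)$. The next proposition describes how the innovation
process carries all the components of $V$.

\begin{proposition}
\label{P2}
Let the conditions ${\cal A}$ hold and let $g\in\mathbb H$. Then the variables
$\int_0^T|T_\eps g|^2\dd t$ are uniformly integrable and
\begin{align}
\label{3-3}
&\Ex\sup_{t\le T}\Bigl|\int_0^t(T_\eps g)^\top\dd\bar W-\int_0^tg^\top\dd V\Bigr|^2
\longrightarrow0,\\
\label{3-4}
&\int_0^T\bigl|(T_\eps g)_t-\Xi_t^\top g_t\bigr|^p\,\dd t\longrightarrow0
\qquad\mbox{in probability}
\end{align}
for $p=1$. If $g$ has continuous paths, then \eqref{3-4} holds for $p=2$.
\end{proposition}
\begin{proof}
Denote the two martingales in \eqref{3-3} by $M^\eps$ and $M$. By the
contraction property and Doob's inequality it is enough to prove the uniform
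integrability and \eqref{3-3} for bounded $g$. In this case $M^\eps_T$ is
bounded in every $L^q$, which gives the uniform integrability. By \eqref{3-1},
$M^\eps_t\to M_t$ in $L^4$ for each $t$. For a partition $(t_i)$,
\begin{align*}
\limsup_{\eps\to0}\,\Ex\max_i\sup_{t_i\le t\le t_{i+1}}|M^\eps_{t_i,t}|^4
\le C\sum_i\Ex|M_{t_i,t_{i+1}}|^4\le C\max_i(t_{i+1}-t_i),
\end{align*}
and \eqref{3-3} follows.

To prove \eqref{3-4} take $\varphi\in C_c^\infty(D)$ and put
$g^\varphi_t=(b^\top\nabla\varphi)(Y_t)$. Let ${\cal L}$ be the generator of
$Y$ and let $\pi_t(\varphi)=\Ex(\varphi(Y_t)|\cG_t)$. There is a
$\cG$-predictable process $\Gamma$ such that
\begin{align*}
\int_0^t\Gamma_u^\top\dd\bar W_u
=\pi_t(\varphi)-\varphi(y_0)-\int_0^t\pi_u({\cal L}\varphi)\,\dd u .
\end{align*}
By \eqref{3-1} this martingale converges in $L^2$ to
$\int_0^tg^{\varphi\top}\dd V$ for each $t$. Consider the bounded process
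$R_t=\pi_t(\varphi)-\varphi(\hat Y_t)$ on $[0,\tau]$. Since
$\dd N=\dd\bar W+\eps^{-1}(m^0-\hat Y^0)\dd t$, we have
\begin{align*}
\dd R_t&=\bigl[\Gamma_t-\Xi_t^\top(b^\top\nabla\varphi)(\hat Y_t)\bigr]^\top
\dd\bar W_t+\alpha_t\,\dd t,\\
|\alpha_t|&\le C\bigl(1+|\Xi_t|^2+\eps^{-1}|\Xi_t|\,|m^0_t-\hat Y^0_t|\bigr).
\end{align*}
It\^o's formula gives
\begin{align*}
\Ex\int_0^\tau\bigl|\Gamma_t-\Xi_t^\top(b^\top\nabla\varphi)(\hat Y_t)\bigr|^2\dd t
=\Ex R_\tau^2-2\,\Ex\int_0^\tau R_t\alpha_t\,\dd t .
\end{align*}
By \eqref{2-9}, $\Ex R_\tau^2\to0$ and $R_t\prec\sqrt{\delta_k}$ before
$\tau$. By \eqref{2-9} and \eqref{2-10} with $j=0$, we have
$|\alpha_t|\le\eps^{-\eta}w_t$ on $\{t\le\tau\}$ outside a negligible event,
and the $L^2$ norm of $\alpha_t\1_{\{t\le\tau\}}$ is at most a power of
$1/\eps$. So the last expectation is $O(\eps^{-2\eta}\sqrt{\delta_k})$, which
tends to zero for small $\eta$. Letting the box increase, we conclude that
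$\int_0^T|\Gamma_t-\Xi_t^\top g^\varphi_t|^2\dd t\to0$ in probability.

Next let $g=\kappa\1_{(s,T]}g^\varphi$ with a bounded $\cF^V_s$-measurable
$\kappa$, and put $g'=\Ex(\kappa|\cG_s)\1_{(s,T]}\Gamma$. Then
$\int_0^Tg'^\top\dd\bar W\to\int_0^Tg^\top\dd V$ in $L^2$. By \eqref{3-3} and
the It\^o isometry, $g'-T_\eps g\to0$ in $L^2(\dd t\times\Pb)$. This proves
\eqref{3-4} with $p=2$ on the linear span of such processes. The span is dense
in $\mathbb H$: if $g$ is orthogonal to it, then $g^\top g^\varphi=0$ almost
everywhere for each $\varphi$, and $g=0$ because $b$ is invertible.

For a general $g$ take $g^n\to g$ in this span. The term $T_\eps(g-g^n)$ is
small uniformly in $\eps$. For $p=1$ the term $\Xi^\top(g-g^n)$ is estimated
by the Cauchy--Schwarz inequality. If $g$ is continuous, then \eqref{3-2} and
Lemma \ref{L1} give
$\int_0^T|\Xi^\top(g-g^n)|^2\dd t\to\int_0^T|g-g^n|^2\dd t$, which settles the
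case $p=2$.
\end{proof}

We can now prove the main theorem.

\begin{theorem}
\label{T1}
Let the conditions ${\cal A},{\cal B}$ hold. Let $(Z^\eps,\Sigma^\eps)$ be the
solution of \eqref{1-1} and $(Z,\Sigma)$ the solution of the averaged BSDE
\eqref{2-6}, \eqref{2-7}. Then, as $\eps\to0$,
\begin{align}
\label{3-5}
\Ex\sup_{0\le t\le T}|Z^\eps_t-Z_t|^2\longrightarrow0,
\end{align}
and, with the processes $\xi^j_t$ defined by \eqref{2-8},
\begin{align}
\label{3-6}
\int_0^T\Bigl|\Sigma^\eps_t-\bigl(\Sigma^0_t+\xi^0_t\Sigma^1_t+\dots
+\xi^0_t\cdots\xi_t^{k-1}\Sigma^k_t\bigr)\Bigr|^p\,\dd t\longrightarrow0
\end{align}
in probability for $p=1$. If $\Sigma$ has continuous paths, then \eqref{3-6}
holds for $p=2$.
\end{theorem}
\begin{proof}
Put $\bar F_t=\bar F(t,Y_t,Z_t,\Sigma_t)$, $\tilde\Sigma=T_\eps\Sigma$, and
introduce the $\cG$-adapted processes
\begin{align*}
\tilde Z_t&=Z_0-\int_0^t\Ex(\bar F_u|\cG_u)\,\dd u
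+\int_0^t\tilde\Sigma_u^\top\dd\bar W_u,\\
R_t&=\int_0^t\bigl[F(u,m_u,\tilde Z_u,\tilde\Sigma_u)-\Ex(\bar F_u|\cG_u)\bigr]\dd u .
\end{align*}
By \eqref{3-1} and dominated convergence, $m\to Y$ and
$\Ex(\bar F_u|\cG_u)\to\bar F_u$ in $L^2(\dd t\times\Pb)$. Together with
\eqref{3-3} this gives $\Ex\sup_t|\tilde Z_t-Z_t|^2\to0$.

We claim that $\Ex\sup_tR_t^2\to0$. By the Lipschitz condition and
\eqref{3-4},
\begin{align*}
R_t=\int_0^t\bigl[F(u,Y_u,Z_u,\Xi_u^\top\Sigma_u)
-\bar F(u,Y_u,Z_u,\Sigma_u)\bigr]\dd u+o_\Pb(1).
\end{align*}
If $\Sigma$ is replaced here by a continuous process $g$, then the integral
tends to zero by \eqref{3-2} and \eqref{2-6}. The replacement changes it by at
most $C(1+\int_0^T|\Xi|^2\dd u)^{1/2}(\int_0^T|\Sigma-g|^2\dd u)^{1/2}$. Hence
$R_t\to0$ in probability for each $t$. Further,
$|R_{s,t}|^2\le(t-s)\int_0^T\dot R_u^2\,\dd u$, and the last integrals are
uniformly integrable as $\eps\to0$ by Proposition \ref{P2}. The claim follows.

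The process $Z'=\tilde Z-R$ satisfies
\begin{align*}
\dd Z'_t=-F(t,m_t,Z'_t+R_t,\tilde\Sigma_t)\,\dd t+\tilde\Sigma_t^\top\dd\bar W_t .
\end{align*}
This equation and \eqref{1-1} have the same filtration and the same Wiener
process. The standard a priori estimate for Lipschitz BSDE (\cite{EPQ97},
Section 2) gives
\begin{align*}
\Ex\sup_t|Z^\eps_t-Z'_t|^2+\Ex\int_0^T|\Sigma^\eps_t-\tilde\Sigma_t|^2\dd t
\le C\,\Ex\Bigl[|\Phi(m_T)-Z'_T|^2+\int_0^TR_t^2\,\dd t\Bigr],
\end{align*}
where $C$ depends only on $T$ and on the Lipschitz constant of $F$. Both
$\Phi(m_T)$ and $Z'_T$ converge to $\Phi(Y_T)$ in $L^2$, so the right side
tends to zero. This proves \eqref{3-5}, and \eqref{3-6} follows from
\eqref{3-4}.
\end{proof}

A computable approximation is obtained from the averaged PDE.

\medskip
{\it Condition ${\cal C}$. The equation
\begin{align*}
U'_t+{\cal L}U=-\bar F\bigl(t,y,U,b^\top\nabla U\bigr),\qquad U(T,y)=\Phi(y),
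\end{align*}
has a solution $U\in C^{1,2}([0,T]\times D)$ such that $U(t,Y_t)$ and
$(b^\top\nabla U)(t,Y_t)$ belong to $L^2(\dd t\times\Pb)$.}

\begin{corollary}
\label{C1}
Let the conditions ${\cal A},{\cal B},{\cal C}$ hold and put
\begin{align*}
\hat Z_t=U(t,\hat Y_t),\qquad
\hat\Sigma_t=\Xi_t^\top\,(b^\top\nabla U)(t,\hat Y_t).
\end{align*}
Then
$\sup_t|\hat Z_t-Z^\eps_t|+\int_0^T|\hat\Sigma_t-\Sigma^\eps_t|^2\dd t\to0$ in
probability. On the other hand, for every continuous function $v$ on
$[0,T]\times D$,
\begin{align*}
\int_0^T|v(t,\hat Y_t)-\Sigma^\eps_t|^2\dd t\longrightarrow
\int_0^T\Bigl(|v(t,Y_t)-\Sigma^0_t|^2+\sum_{j=1}^k|\Sigma^j_t|^2\Bigr)\dd t
\qquad\mbox{in probability}.
\end{align*}
\end{corollary}
\begin{proof}
By It\^o's formula and uniqueness, $Z_t=U(t,Y_t)$ and
$\Sigma_t=(b^\top\nabla U)(t,Y_t)$, which is continuous. The first assertion
follows from Theorem \ref{T1} and the uniform convergence $\hat Y\to Y$. For
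the second one write
$v-\Xi^\top\Sigma=\Xi^\top[(v,0,\dots,0)-\Sigma]$ and use \eqref{3-6},
\eqref{3-2} and Lemma \ref{L1}.
\end{proof}

Finally we compare the limit with the noise-free equation. Proposition
\ref{P2} for constant $g=(g^0,0,\dots,0)$ shows that $\bar W\to V^0$. So the
formal limit of \eqref{1-1} is the BSDE driven by $V^0$ and completed by an
orthogonal martingale, that is, the equation \eqref{2-7} with the driver
$F^\circ(t,y,z,\Sigma)=F(t,y,z,\Sigma^0)$. Let $Z^\circ$ be its solution.

\begin{corollary}
\label{C2}
Let the conditions ${\cal A},{\cal B}$ hold. If $F$ is convex in its last
argument, then $\lim Z^\eps\ge Z^\circ$. If $d_0=1$ and $k\ge1$, then
$\bar F=F^\circ$ if and only if $F$ is affine in its last argument.
\end{corollary}
\begin{proof}
The mean of $\Xi^\top\Sigma$ under $\mu_y$ is $\Sigma^0$. So
$\bar F=F^\circ$ for affine $F$ and $\bar F\ge F^\circ$ for convex $F$, and
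the comparison theorem \cite{EPQ97} gives the first assertion. If $d_0=1$,
then $\xi^0\Sigma^1\sim{\cal N}(0,|\Sigma^1|^2)$. The equality
$\bar F=F^\circ$ then implies that $F(t,y,z,\cdot)$ is invariant under the
heat semigroup on $\RR$. Such a function is harmonic, hence affine.
\end{proof}

\section{Discussion}

The effect of averaging is explicit in the following example. Let all blocks
be scalar and
\begin{align*}
\dd Y^j_t=(2+\tanh Y_t^{j+1})\,\dd V^j_t\quad(j<k),\qquad\dd Y^k_t=\dd V^k_t,
\qquad k\ge1 .
\end{align*}
Take $\Phi(y)=y^k$, the last block, and the driver $F=\kappa|\sigma|$ of Chen
and Epstein \cite{CE02}. Under $\mu_y$ the $\xi^j$ are independent standard
Gaussian variables, and Theorem \ref{T1} gives
\begin{align*}
Z^\eps_t\longrightarrow Y^k_t+\kappa\,(2/\pi)^{k/2}\,(T-t),\qquad
\mbox{whereas}\qquad Z^\circ_t=Y^k_t .
\end{align*}
An arbitrarily small noise thus changes the solution by a quantity of order
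one, and this quantity records the depth at which the risk is hidden.

The triangular form in ${\cal A}_2$ is a local normal form. Suppose that a
smooth function $h(Y)$ of full rank of an elliptic diffusion is observed.
Start from the components of $h$ and repeatedly add the brackets
$\nabla f^\top a\,\nabla g$ of the functions already obtained. If the
successive families have constant ranks which finally reach $d$, then the rank
theorem provides local coordinates satisfying ${\cal A}_2$. We have assumed
that such coordinates exist globally.

Several questions are left open. We suppose that $y_0$ is known; for an
unknown initial value the filter \eqref{2-8} would have to be started from a
preliminary estimator. A constant unknown parameter as in \cite{CK20} is a
degenerate coordinate and is excluded by ${\cal A}_1$. We have not determined
the rate of convergence in \eqref{3-5}. Drivers of quadratic growth are not
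covered either. For $F=|\sigma|^2/2$ Lemma \ref{L1} gives
$\bar F=|\Sigma|^2/2$, which suggests that in this case the limit is the
quadratic BSDE with full information.

\begin{thebibliography}{99}

\bibitem{BEP15} Bahlali, K., Elouaflin, A. and Pardoux, E. (2015) Averaging
for SDE-BSDE with null recurrent fast component. Application to homogenization
in a non periodic media. arXiv:1508.07696.

\bibitem{B73} Bismut, J.-M. (1973) Conjugate convex functions in optimal
stochastic control. {\it J. Math. Anal. Appl.}, 44, 384--404.

\bibitem{BDM02} Briand, P., Delyon, B. and M\'emin, J. (2002) On the
robustness of backward stochastic differential equations. {\it Stochastic
Process. Appl.}, 97, 229--253.

\bibitem{CE02} Chen, Z. and Epstein, L. (2002) Ambiguity, risk, and asset
returns in continuous time. {\it Econometrica}, 70, 1403--1443.

\bibitem{CK20} Chernoyarov, O.V. and Kutoyants, Yu.A. (2020) Approximation of
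BSDE with hidden forward equation and unknown volatility. arXiv:2010.07618.

\bibitem{EPQ97} El Karoui, N., Peng, S. and Quenez, M.C. (1997) Backward
stochastic differential equations in finance. {\it Math. Finance}, 7, 1--71.

\bibitem{FKK72} Fujisaki, M., Kallianpur, G. and Kunita, H. (1972) Stochastic
differential equations for the non linear filtering problem. {\it Osaka J.
Math.}, 9, 19--40.

\bibitem{GT18} Guatteri, G. and Tessitore, G. (2018) Singular limit of BSDEs
and optimal control of two scale stochastic systems in infinite dimensional
spaces. arXiv:1803.05908.

\bibitem{KBS84} Katzur, R., Bobrovsky, B.Z. and Schuss, Z. (1984) Asymptotic
analysis of the optimal filtering problem for one-dimensional diffusions
measured in a low noise channel, Part I. {\it SIAM J. Appl. Math.}, 44,
591--604.

\bibitem{K19} Kutoyants, Yu.A. (2019) On parameter estimation of the hidden
Ornstein--Uhlenbeck process. {\it J. Multivariate Anal.}, 169, 248--263.

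\bibitem{KZ14} Kutoyants, Yu.A. and Zhou, L. (2014) On approximation of the
backward stochastic differential equation. {\it J. Statist. Plann. Inference},
150, 111--123.

\bibitem{PPS21} Papapantoleon, A., Possama\"{\i}, D. and Saplaouras, A. (2021)
Stability of backward stochastic differential equations: the general Lipschitz
case. arXiv:2107.11048.

\bibitem{PP90} Pardoux, E. and Peng, S. (1990) Adapted solution of a backward
stochastic differential equation. {\it Systems Control Lett.}, 14, 55--61.

\bibitem{P86} Picard, J. (1986) Nonlinear filtering of one-dimensional
diffusions in the case of a high signal-to-noise ratio. {\it SIAM J. Appl.
Math.}, 46, 1098--1125.

\bibitem{P91} Picard, J. (1991) Efficiency of the extended Kalman filter for
nonlinear systems with small noise. {\it SIAM J. Appl. Math.}, 51, 843--885.

\bibitem{P93} Picard, J. (1993) Estimation of the quadratic variation of
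nearly observed semimartingales with application to filtering. {\it SIAM J.
Control Optim.}, 31, 494--517.

\bibitem{Y36} Young, L.C. (1936) An inequality of the H\"older type, connected
with Stieltjes integration. {\it Acta Math.}, 67, 251--282.

\end{thebibliography}

\end{document}
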